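# Structure Learning in Bayesian Networks by Exact Sampling with Less Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian model averaging over network structures (DAGs) can be carried out with samples from the structure posterior. The exact sampler of He, Tian and Wu uses time and space about $2^n$ on $n$ variables, and the space is what limits it. We give two exact samplers that need exponentially less memory. The first works under both the order-modular and the structure-modular prior, in expected time $O^*(2^{1.257n})$ and space $O^*(2^{0.389n})$. It lowers the time–space product from $4^n$ to $3.13^n$, which also improves the $3.1819^n$ known for finding a single optimal network. The second works under the structure-modular prior with maximum in-degree $k\ge2$, in polynomial space and expected time $O^*(2^{(2-1/(6k+6))n})$.

## 1. Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG) on its variables. When the DAG is learned from limited data, many graphs may be plausible. Questions about the domain, such as whether one variable influences another along a directed path, are then better answered by averaging over the posterior than by selecting one graph (Friedman and Koller, 2003).

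Dynamic programming (DP) over subsets of the variables gives exact posteriors of edges and other modular features (Koivisto and Sood, 2004; Tian and He, 2009). For arbitrary features one can average over sampled DAGs. He, Tian and Wu (2016) proved that their DDS algorithm draws independent DAGs from the exact posterior under an order-modular prior. For a fixed maximum in-degree it takes $O^*(2^n)$ time and space, where $O^*$ hides polynomial factors. They identify the space as the reason the method stops at about 25 variables.

An order-modular prior favors DAGs with many topological orders, whereas structure-modular priors include the uniform prior. For the latter class, Talvitie et al. (2019) gave an exact sampler with $O^*(3^n)$ preprocessing, and Harviainen and Koivisto (2024) reduced the expected time to $O(2.829^n)$. These methods also tabulate functions on the subsets of the variables.

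Another line of work trades time for space. Parviainen and Koivisto (2009) found an optimal network in polynomial space and $O^*(4^n)$ time, using the recurrence of Gurevich and Shelah (1987). Partial orders reduced the product of time and space to $3.93^n$ (Koivisto and Parviainen, 2010) and were applied to edge posteriors (Parviainen and Koivisto, 2010). Ameli et al. (2026) and Dallant and Kozma (2026) replaced partial orders by general set systems. For sums over orders, Dallant and Kozma obtain the product $3.864^n$. For optimization over orders, Andoni et al. (2026, Theorem 1.2) show that the best base attainable in the set-system framework lies between $3.1818$ and $3.18184$. Subexponential algorithms have recently been reported for some particular covering and ordering problems (Koana et al., 2026; arXiv:2612.48266). We know of no extension of them to arbitrary local scores.

This paper presents two exact samplers. The first, NDS, handles both kinds of prior and has time–space product $O^*(3.13^n)$. It passes the limit of the set-system framework by storing part of the middle layer of the DP. Further guesses about the two halves of an order are then enumerated separately, so their costs add rather than multiply. The second, PDS, handles the structure-modular prior in polynomial space and $O^*((4-\Omega(1/k))^n)$ time. It rests on the fact that, with bounded in-degree, most subproblems generated by divide and conquer can be solved by a small random backtracking search. To our knowledge, it is the first polynomial-space exact sampler for this prior with single-exponential running time.

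The improvement is in memory and in the time–space product. Neither algorithm is faster than DDS, and each pays its full running time for every sample. The results are asymptotic, and we report no experiments.

Section 2 fixes the notation. Section 3 describes the algorithms and states their properties, and Section 4 concludes. Appendix A contains the proofs.

## 2. Bayesian Learning of Bayesian Networks

Let $V=\{1,\dots,n\}$, and write a DAG as its vector of parent sets $G=(Pa_1,\dots,Pa_n)$. Given data $D$, let $\beta_i(P)$ be the local marginal likelihood of the family $(i,P)$ multiplied by its prior weight. The maximum in-degree $k$ is a constant, and $\beta_i(P)=0$ when $|P|>k$. Under a *structure-modular* prior,
$$p_{\nprec}(G\mid D)\propto\prod_i\beta_i(Pa_i).$$
For a linear order $\prec$, let $U_i$ be the set of predecessors of $i$. The DAG is consistent with $\prec$ if $Pa_i\subseteq U_i$ for all $i$. Under an *order-modular* prior, a consistent pair has posterior
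$$p(\prec,G\mid D)\propto\prod_i q_i(U_i)\beta_i(Pa_i),$$
and $p_\prec(G\mid D)$ is its marginal. We set $q_i\equiv1$ in the structure-modular case.

We assume that, after clearing denominators, the values of $\beta_i$ and $q_i$ are nonnegative integers of at most $B$ bits, computable in time polynomial in $n$ and $B$. "Polynomial" and $O^*$ refer to $n$ and $B$. Our samplers use fair random bits. Time bounds hold in expectation and space bounds hold in the worst case.

### 2.1 The DP Algorithms

Let $\alpha_i(S)=q_i(S)\sum_{P\subseteq S}\beta_i(P)$. The DP of Koivisto and Sood (2004) tabulates
$$L(\emptyset)=1,\qquad L(S)=\sum_{i\in S}\alpha_i(S-\{i\})\,L(S-\{i\}).$$
DDS traces this recurrence backward to draw an order, and then draws the parent sets. It needs the whole table. For a structure-modular prior there is a further difficulty: the recurrence counts each DAG once per topological order.

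### 2.2 Windows

The *canonical order* of a DAG is built from back to front, by repeatedly deleting the sink with the smallest index. Each initial segment of this order is the canonical order of the subgraph it induces.

A *window* is a pair $(A,W)$ of disjoint subsets of $V$. A *configuration* $x$ of the window assigns to each $i\in W$ a parent set in $(A\cup W)-\{i\}$, so that the graph induced on $W$ is acyclic. It also includes an order of $W$. This is any consistent order in the order-modular case, and the canonical order in the structure-modular case. Its weight is
$$w(x)=\prod_{i\in W}q_i(A\cup U_i)\,\beta_i(Pa_i),$$
where $U_i$ denotes the predecessors within $W$.

Let $\Omega(A,W)$ be the set of configurations of positive weight, and let $Z(A,W)$ be their total weight. Put $Z=Z(\emptyset,V)$. Under either prior, the task is to draw $x\in\Omega(\emptyset,V)$ with probability $w(x)/Z$, assuming $Z>0$.

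Configurations of two consecutive windows can be joined, recomputing the canonical order if necessary. Joining is injective and multiplies weights, so
$$Z(A,W')\,Z(A\cup W',W'')\le Z(A,W'\cup W''). \tag{1}$$

## 3. Estimation Algorithms and DAG Sampling Algorithms

We first reduce exact sampling to estimating $Z$, and then construct two estimators that use little memory.

### 3.1 Exact Sampling Algorithm

A *seeded procedure* is a deterministic procedure with access to a uniform point $\omega\in(\mathbb R/\mathbb Z)^d$. It uses $\omega$ only through tests of the form "$(c\cdot\omega\bmod1)<\theta$", with $c$ a nonzero integer vector and $\theta$ rational. We require $d$ and the bit lengths of $c$, $\theta$ and the output to be polynomially bounded.

We use two devices throughout.

- If $\omega,\omega'$ are independent seeds, then the seeds $\omega+j\omega'$, for distinct integers $j$, are uniform and pairwise independent. Indeed, the map from $(\omega,\omega')$ to any two of them is a surjective homomorphism of tori.
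- One uniform number selects an item from a weighted list, by comparison with the normalized partial sums. A list too long to store is generated twice with the same seed, once to find its total and once to select.

**Proposition 1.** *Fix one of the two kinds of prior. Suppose that on every instance with at most $n$ nodes, a seeded procedure returns $Y\ge0$ with*
$$E[Y]=Z,\qquad E[Y^2]\le RZ^2,$$
*in expected time $T$ and space $M$, where $R$ and $T$ are known bounds of size $O^*(2^{O(n)})$. Then a DAG can be drawn exactly from the posterior in expected time $O^*(RT)$ and space $O^*(M)$.*

The proof uses the self-reduction and rejection step of Jerrum et al. (1986). The remaining error is cancelled by a brute-force computation that is run very rarely. This correction is a known idea; see, for example, Göbel et al. (2024). The short seed makes it possible within the space bound.

### 3.2 Particle Algorithm

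An *order diagram* is a directed graph with layers $0,\dots,n$, whose first and last layers each contain one vertex. A vertex $v$ in layer $t$ carries a $t$-element set $S_v\subseteq V$, and different vertices may carry the same set. An arc $u\to v$ satisfies $S_v=S_u\cup\{i\}$ for some $i\notin S_u$. It may also carry a polynomial-time test on sequences of nodes.

A sequence $(i_1,\dots,i_t)$ *reaches* $v$ along a path from the first vertex if the arcs add these nodes in turn and each prefix passes the test of its last arc. The diagram is *unambiguous* if no sequence reaches a vertex along two different paths.

The particle algorithm keeps a number $Y_v$ and $n$ configurations, called particles, at each vertex. At the first vertex, $Y_v=1$ and the particles are empty. Every other vertex is processed as follows.

- **Step 1 (Extension Step).** For each arc $u\to v$ adding a node $i$, each particle at $u$, and each $P\subseteq S_u$ with $|P|\le k$, append $i$ with parent set $P$. Keep the result if it belongs to $\Omega(\emptyset,S_v)$ and its order passes the test of the arc. Give this candidate the value $q_i(S_u)\beta_i(P)Y_u/n$.
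- **Step 2 (Resampling Step).** Let $Y_v$ be the total value of the candidates. If $Y_v>0$, draw $n$ particles from them with replacement, in proportion to their values.

Draws are pairwise independent within a layer, and different layers use independent seeds. Keeping samples at the states of a DP goes back to Chen (1992) and Arenas et al. (2021). Our variance argument is close in spirit to that of Meel and de Colnet (2025).

**Proposition 2.** *In an unambiguous diagram, let $Z'$ be the total weight of the configurations whose orders reach the last vertex. The value $Y$ at that vertex satisfies $E[Y]=Z'$ and $E[Y^2]\le3ZZ'$.*

### 3.3 NDS Algorithm

Following Andoni et al. (2026), we guess for each node a label that is correlated with its position in the order. Our addition is to nest two levels of guesses around a stored middle layer.

Divide the first half of the positions into seven consecutive *cells*. Cell $j$ contains a fraction $(a_j+b_j+c_j)/1000$ of all positions, where the numbers are those of Table 1. Divide the second half as the mirror image of the first. Subdivide each cell into $J$ equal *subcells*, where $J$ is a large constant fixed in Appendix A.3.

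| $j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 (second half) | Total |
|---|---|---|---|---|---|---|---|---|---|
| $a_j$ | 158 | 45 | 31 | 25 | 16 | 9 | 4 | 2 | 290 |
| $b_j$ | 12 | 7 | 13 | 19 | 26 | 33 | 64 | 36 | 210 |
| $c_j$ | 3 | 1 | 2 | 4 | 5 | 7 | 16 | 462 | 500 |

*Table 1: Numbers of nodes with labels $a,b,c$, per thousand nodes.*

Let $g$ be the least multiple of $1000J$ that is at least $\sqrt n$. Assume that $g$ divides $n$; Appendix A.4 removes this assumption by padding. Partition $V$ into *blocks* of size $g$. An order is *balanced* if each block is distributed over the subcells in proportion to their sizes.

We use three kinds of labelings. All counts below are per thousand nodes of a block, and the count of a cell is divided equally among its subcells.

- An *outer labeling* calls half the nodes of a block *early* and half *late*. It *matches* an order if cell $j\le7$ has $a_j+b_j$ early and $c_j$ late nodes, and its mirror cell has $c_j$ early and $a_j+b_j$ late nodes.
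- A *left labeling* gives label $c$ to the late nodes and divides the early nodes into $290$ with label $a$ and $210$ with label $b$. It matches if the first-half counts are those of Table 1. This depends only on the first half of the order.
- A *right labeling* is the mirror image, with the two halves exchanged and early exchanged with late.

For each kind we fix a short list of labelings that contains a match whenever one exists (Lemma 9). Taking the first match in every block gives the *assigned* labeling of $V$. Left and right labelings are assigned relative to a given outer labeling. Let $z,z',z''$ range over all ways of choosing one listed outer, left and right labeling, respectively, in every block.

Given $(z,z')$, Table 1 prescribes the numbers of labels $a,b,c$ in the prefix ending at each subcell boundary of the first half. A set is *left-admissible* if its three counts lie coordinatewise between those of two consecutive boundaries. *Right-admissible* sets are defined in the same way for $(z,z'')$, using suffixes. The diagram has these vertices:

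- the first vertex $\emptyset$ and the last vertex $V$;
- $(z,z',S)$, for left-admissible $S$ with $0<|S|<n/2$;
- $(z,S)$, for $S$ with $0.462n$ early and $0.038n$ late nodes;
- $(z,z'',S)$, for $n/2<|S|<n$ with $V-S$ right-admissible.

Vertices in consecutive layers are joined if their sets are nested and they agree on the kinds of labeling they both carry. An arc into the middle layer tests that $z'$ is the assigned left labeling. An arc into the last vertex tests that the order is balanced and that $z$ and $z''$ are its assigned labelings.

**Proposition 3.** *This diagram is unambiguous, and exactly the balanced orders reach its last vertex. The particle algorithm can be run on it in time $O^*(2^{1.2568n+o(n)})$ and space $O^*(2^{0.3885n})$.*

Our first algorithm, Nested DAG Sampling (NDS), applies Proposition 1 to the following estimator.

- **Step 1.** Choose the blocks uniformly at random. Let $p_0$ be the probability that a fixed order is balanced.
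- **Step 2.** For each $z$, run the particle algorithm through the first half for one $z'$ at a time, retaining only the middle vertices $(z,S)$. Then continue from these vertices for one $z''$ at a time.
- **Step 3.** Return the value at the last vertex divided by $p_0$.

**Theorem 4.** *For every fixed $k$, under either an order-modular or a structure-modular prior, NDS draws a DAG exactly from the posterior in expected time $O^*(2^{1.257n})$ and space $O^*(2^{0.389n})$. The product of these bounds is $O^*(3.13^n)$.*

The two bases are approximately $2.39$ and $1.31$.

**Remark 5 (Comparison with set systems).** Let $2^{I_1n+o(n)}$ be the number of outer labelings and $2^{I_2n+o(n)}$ the number of left labelings. A single set system must contain all prefixes of an order. With our labelings it would guess $z,z',z''$ together, giving the exponent $I_1+2I_2$ for the number of repetitions. Storing the middle layer reduces this to $I_1+I_2$.

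The saving also applies to optimization. To maximize $\sum_i s_i(U_i)$ for polynomial-time functions $s_i$, drop the tests and keep the best path value at each vertex. Every path is an order, and every balanced order is a path. Hence $O(1/p_0)=2^{o(n)}$ repetitions find an optimal order with probability at least $1/2$. In particular, an optimal network can be found with time–space product $O^*(3.13^n)$.

### 3.4 PDS Algorithm

In this subsection the prior is structure-modular. An *$R$-draw* for a window $(A,W)$ is a random configuration $X$ together with a value $Y\ge0$ such that, for every $x\in\Omega(A,W)$,
$$E[Y\mathbf 1_{X=x}]=w(x),\qquad E[Y^2\mathbf 1_{X=x}]\le R\,Z(A,W)\,w(x). \tag{2}$$
We leave $X$ undefined when $Y=0$. To *merge* pairs $(X_j,Y_j)$ is to return $Y=\sum_jY_j$, together with $X_j$ chosen with probability $Y_j/Y$.

The *peeling algorithm* explores a random tree, in the manner of Knuth (1975). It branches over the next sink but samples that sink's parent set. A tree node at depth $t$ is a sequence $(i_1,P_1),\dots,(i_t,P_t)$. It has a remaining set $S_t$ and a candidate set $C_t$, starting from $S_0=A\cup W$ and $C_0=W$.

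- **Step 1.** At a node of depth $t-1$, create one child for each $i_t\in C_{t-1}$ with $\alpha_{i_t}(S_t)>0$, where $S_t=S_{t-1}-\{i_t\}$. Draw $P_t\subseteq S_t$ with probability $\beta_{i_t}(P_t)/\alpha_{i_t}(S_t)$, and set
$$C_t=\{j\in C_{t-1}:j>i_t\}\cup(P_t\cap W). \tag{3}$$
- **Step 2.** Give each node at depth $|W|$ the value $\prod_t\alpha_{i_t}(S_t)$, and merge these nodes.

The uniform numbers used at depth $t$ are pairwise independent and indexed by $(i_1,\dots,i_t)$. Different depths use independent seeds. Depth-first traversal takes polynomial space, and polynomial time per tree node.

**Proposition 6.** *Let $\ell=|W|$.*

*(i) The peeling algorithm returns an $(\ell+1)$-draw.*

*(ii) Fix $S$ with $|S|>\ell$. If $W$ is a uniformly random $\ell$-subset of $S$ and $A=S-W$, then the expected number of tree nodes is at most $(2+k\ell/|A|)^\ell$.*

Part (ii) holds for all local scores. An average over windows is enough, because divide and conquer visits all windows of given sizes equally often.

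The saving over $4^\ell$ is larger late in the order, where $|A|$ is large. To spread it over the whole recursion, we split slightly before the middle. Put
$$K=6k+6,\qquad \mu=\frac{K-1}{2K-1}.$$
Our second algorithm, Peeling DAG Sampling (PDS), applies Proposition 1 to the following procedure, started at $(\emptyset,V)$.

- **Step 1 (Peeling Step).** If $\ell\le4K$ or $3k\ell\le4|A|$, merge $\ell$ independent runs of the peeling algorithm, divide the value by $\ell$, and return.
- **Step 2 (Splitting Step).** Otherwise, for each $W'\subset W$ of size $m=\lceil\mu\ell\rceil$, recursively obtain independent draws for $(A,W')$ and $(A\cup W',W-W')$. Join their configurations and multiply their values. Keep the result only if $W'$ is the set of the first $m$ nodes in its canonical order. Use pairwise independent seeds for different $W'$, and merge the results.
- **Step 3 (Averaging Step).** Merge four independent runs of Step 2 and divide the value by four.

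**Theorem 7.** *For every fixed $k\ge2$, under a structure-modular prior, PDS draws a DAG exactly from the posterior in polynomial space and expected time $O^*(2^{(2-1/(6k+6))n})$.*

The guarantee that He et al. (2016) give for the DDS estimator therefore holds with the smaller memory.

**Corollary 8.** *Let $f$ be any $0/1$ feature, and let $\hat p(f\mid D)$ be its mean over $N$ independent runs of NDS or PDS. This estimator is unbiased. If $N\ge\ln(2/\delta)/(2\epsilon^2)$, its error is less than $\epsilon$ with probability at least $1-\delta$.*

## 4. Conclusion

Exact posterior sampling does not require a table over all subsets of the variables. Under both standard kinds of prior it can be done with time–space product $O^*(3.13^n)$. Under a structure-modular prior it can also be done in polynomial space and $O^*((4-\Omega(1/k))^n)$ time.

We do not claim that the constants are optimal. Proposition 6 uses the canonical order, and we have not extended it to order-modular priors. We also leave open whether the $2^n$ running time of DDS can be improved exponentially for every fixed in-degree.

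## Appendix A. Proofs of Propositions, Theorems and Corollary

### A.1 Proof of Proposition 1

**Finite seeds.** Put $\epsilon=1/(10n)$, and call an estimate *good* if its relative error is at most $\epsilon$. Average $\lceil100R/\epsilon^2\rceil$ pairwise independent runs. Abort with output $0$ if the time exceeds $100$ times the bound on its expectation. By the Chebyshev and Markov inequalities, the result is good with probability at least $0.98$.

For some polynomial $\Lambda_0$, there are at most $2^{\Lambda_0}$ possible tests, each with $\|c\|_1\le2^{\Lambda_0}$. Truncate every coordinate of the seed to $2\Lambda_0+10$ bits. A test can change only if $c\cdot\omega$, which is uniform on the circle, lies within $2^{-\Lambda_0-10}$ of $0$ or of $\theta$. The probability that any test changes is therefore less than $0.01$.

We now have an estimate that is a function of a polynomial number $\Lambda$ of fair bits. It takes worst-case time $O^*(RT)$ and is good with probability at least $3/4$. From here on, use the median of $2r+1$ independent copies, where $r\ge8$ is chosen below. By Hoeffding's inequality, the median fails to be good with probability at most $e^{-r/4}$.

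The exact law of the median can be computed by enumeration. Order the $2^\Lambda$ seeds by their estimates, breaking ties lexicographically. The median seed has rank at most $j$ with probability
$$\Pr\big[\operatorname{Bin}(2r+1,\,j2^{-\Lambda})\ge r+1\big]. \tag{4}$$

**One trial.** Arrange the configurations as the leaves of a tree of depth $n$ with polynomial branching. For a structure-modular prior, fix $Pa_1,\dots,Pa_n$ in turn. The weight below a tree node is then the normalizer of the instance in which the excluded parent sets have weight zero. For an order-modular prior, fix the last remaining node and its parent set. The weight below a tree node is then a known factor times $Z(\emptyset,S)$, where $S$ is the remaining set. In both cases we can estimate these weights.

A trial first computes an estimate $\hat Z$ of $Z$. It then descends the tree, choosing children in proportion to fresh estimates of their weights. On reaching $x$, it returns $x$ with probability
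$$\min\{1,\ w(x)/(2\hat Z\hat p)\},$$
where $\hat p$ is the product of the branching probabilities. The trial returns nothing if it rejects or meets a zero denominator. When making its random choices, it rounds all probabilities down to multiples of $2^{-r}$, and it returns nothing on the leftover probability. The value $\hat p$ uses the unrounded probabilities.

Let $\nu(x)$ be the probability of returning $x$. It involves only polynomially many estimates, say $Q$: the estimate $\hat Z$ and those for the children of nodes on the path to $x$. If all are good, then
$$\frac{w(x)}{2\hat Z\hat p}\le\frac{(1+\epsilon)^n}{2(1-\epsilon)^{n+1}}<1.$$
Before rounding, the conditional probability of returning $x$ is then exactly $w(x)/(2\hat Z)$. Define $\kappa=E[\mathbf 1_{\hat Z\text{ good}}/(2\hat Z)]$. We obtain $\kappa Z\ge1/3$ and
$$|\nu(x)-\kappa w(x)|\le\eta:=Qe^{-r/4}+(n+1)2^{-r}. \tag{5}$$

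**Correction.** Let $\lambda=\max_x\nu(x)/w(x)$, over configurations of positive weight. These weights are at least $1$, so (5) gives
$$|\lambda-\kappa|\le\eta,\qquad \sum_x\big(\lambda w(x)-\nu(x)\big)\le2\eta Z.$$
A *round* runs a trial with probability $1-\tau$. Otherwise it runs a correction, which returns each $x$ with probability
$$\frac{1-\tau}{\tau}\big(\lambda w(x)-\nu(x)\big) \tag{6}$$
and returns nothing with the remaining probability.

The correction computes $\nu(x)$ by enumerating the $Q$-tuples of median seeds and using (4). Every term is dyadic, with bit length polynomial in $n,B,r$. The numbers in (6) therefore have a common denominator of polynomial bit length. We sample from them by drawing a uniform integer and scanning the configurations.

This takes expected time at most $2^{\Lambda_1}r^{O(1)}$, where $\Lambda_1\ge1$ is a polynomial independent of $r$. The space is $M$ times a polynomial in $n,B,r$. Set $\tau=2^{-\Lambda_1}$. Since $\log Z$ has a known polynomial upper bound, a polynomial $r$ ensures $\eta Z\le\tau/12$. Then the numbers in (6) are nonnegative and sum to at most $1$.

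A round returns $x$ with probability exactly $(1-\tau)\lambda w(x)$. It succeeds with probability $(1-\tau)\lambda Z\ge1/8$, and the correction adds only a polynomial to its expected time. Repeating rounds until one succeeds proves the proposition. ∎

### A.2 Proof of Proposition 2

Let $\Omega_v$ consist of the configurations in $\Omega(\emptyset,S_v)$ whose orders reach $v$. For $x\in\Omega_v$, let $\hat w_v(x)$ be the total value of the candidates equal to $x$. At the first vertex, set $\hat w_v=1$ on the empty configuration. Thus $Y_v=\sum_x\hat w_v(x)$.

Let $\tilde w_v(x)$ be $Y_v/n$ times the number of particles equal to $x$. Its conditional expectation, given the candidates, is $\hat w_v(x)$.

Each $x\in\Omega_v$ has a unique path. If $u$ precedes $v$ on this path and $y$ is $x$ without its last node, then $y\in\Omega_u$ and
$$\hat w_v(x)=\tilde w_u(y)\,w(x)/w(y). \tag{7}$$
By induction, $E[\hat w_v(x)]=w(x)$. This gives $E[Y]=Z'$.

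We next prove, by induction on the layer $t$ of $v$, that
$$E[Y_v\hat w_v(x)]\le(1+1/n)^t\,Z(\emptyset,S_v)\,w(x). \tag{8}$$
The case $t=0$ is immediate. Let $v_0,\dots,v_t$ be the path of $x$, and let $x_j$ be its prefix of length $j$. For a vertex $u$ and $y\in\Omega_u$, let $c(u,y)$ be the sum of $w(x')/w(y)$ over the $x'\in\Omega_v$ that pass through $u$ with prefix $y$. Distinct such $x'$ restrict to distinct configurations of the window $(S_u,S_v-S_u)$. Hence
$$c(u,y)\le Z(S_u,S_v-S_u). \tag{9}$$
Define
$$\xi_j=\sum_{u\text{ in layer }j}\ \sum_{y\in\Omega_u}\hat w_u(y)c(u,y),\qquad \zeta_j=\frac{\hat w_{v_j}(x_j)}{w(x_j)}.$$
Then $\xi_0\zeta_0\le Z(\emptyset,S_v)$ and $\xi_t\zeta_t=Y_v\hat w_v(x)/w(x)$.

By (7), replacing $\hat w$ by $\tilde w$ in these definitions gives $\xi_{j+1}$ and $\zeta_{j+1}$. Condition on the draws before layer $j$. Both quantities are then sums of nonnegative contributions from the draws in layer $j$, with means $\xi_j$ and $\zeta_j$.

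By pairwise independence, their covariance is at most the sum, over single draws, of the expected product of the two contributions. Only a draw at $v_j$ that returns $x_j$ contributes to $\zeta_{j+1}$. The covariance is zero if $Y_{v_j}=0$, and otherwise it is at most
$$n\cdot\frac{\hat w_{v_j}(x_j)}{Y_{v_j}}\cdot\Big(\frac{Y_{v_j}}n\Big)^2\frac{c(v_j,x_j)}{w(x_j)}=\frac1n\,Y_{v_j}\,\zeta_j\,c(v_j,x_j).$$
The induction hypothesis, (9) and (1) now give
$$E[\xi_{j+1}\zeta_{j+1}]\le E[\xi_j\zeta_j]+\tfrac1n(1+1/n)^jZ(\emptyset,S_v).$$
Summing over $j<t$ proves (8). Summing (8) over $x$ at the last vertex gives $E[Y^2]\le eZZ'\le 3ZZ'$. ∎

### A.3 Proof of Proposition 3

Logarithms are to base two, and $H$ is the binary entropy. We begin with a standard covering lemma.

**Lemma 9.** *Let $N$ be a nonnegative integer matrix of constant dimensions with total $g$, and let $I$ be the mutual information of the joint distribution $N/g$. In time $2^{O(g)}$ one can construct a list of at most $2^{gI}g^{O(1)}$ assignments of $g$ items to columns with the following property. Every assignment of the items to rows with the row sums of $N$ has joint counts $N$ with some member of the list.*

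*Proof.* Choose a column assignment uniformly among those with the column sums of $N$. It matches a fixed row assignment with probability equal to the product of the multinomial coefficients of the rows, divided by the multinomial coefficient of the column sums. By Stirling's formula, this is at least $2^{-gI}g^{-O(1)}$.

Some column assignment therefore covers at least this fraction of any family of row assignments. Choose such assignments greedily. There are only $2^{O(g)}$ assignments of either kind, which gives both bounds. ∎

**Unambiguity.** A sequence determines all the sets on its path, so only the labelings can vary. A vertex before the middle layer specifies $z$ and $z'$. A vertex in or after the middle layer, other than the last, specifies $z$, and the middle test then forces $z'$. If it lies after the middle layer, it also specifies $z''$. At the last vertex, the final test forces $z$ and $z''$, and hence $z'$. The diagram is therefore unambiguous.

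A balanced order has assigned labelings, and under them all its prefixes are vertices. It passes both tests, so it reaches the last vertex. The final test excludes all other orders.

**Numbers of labelings.** Put $\Phi(x,y)=(x+y)H(x/(x+y))$. Apply Lemma 9 to the outer labelings of a block, with the subcells as rows. Apply it to the left labelings on the $g/2$ early nodes, with one row per subcell of the first half and one row for the whole second half. Dividing a row into equal parts does not change the mutual information.

Since $g^{O(n/g)}=2^{o(n)}$, there are at most $2^{I_1n+o(n)}$ choices of $z$. For each, there are at most $2^{I_2n+o(n)}$ choices of $z'$, and likewise of $z''$. Here
$$1000I_1=1000-2\sum_{j=1}^7\Phi(a_j+b_j,c_j),\qquad 1000I_2=\Phi(290,210)-\sum_{j=1}^8\Phi(a_j,b_j).$$
By Table 2, the two sums exceed $171.69$ and $279.14$. Also $\Phi(290,210)<490.73$. Hence
$$I_1+I_2<0.8683. \tag{10}$$

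| $j$ | $\Phi(a_j+b_j,c_j)$ | $\Phi(a_j,b_j)$ | $\theta_j$ | $h_j(\theta_j)$ | $h_j'(\theta_j)$ |
|---|---|---|---|---|---|
| 1 | 21.839 | 62.579 | 1 | 381.13 | 29.7 |
| 2 | 7.157 | 29.638 | 0.5 | 387.21 | 0.2 |
| 3 | 11.869 | 38.529 | 0.5 | 386.09 | 0.4 |
| 4 | 19.863 | 43.408 | 0.5 | 386.63 | −0.4 |
| 5 | 22.979 | 40.266 | 0.5 | 386.53 | 0.8 |
| 6 | 28.992 | 31.483 | 0.5 | 387.50 | 0.8 |
| 7 | 59.007 | 21.947 | 0.3 | 387.90 | −0.6 |
| 8 | | 11.304 | | | |

*Table 2: Values derived from Table 1, to within one unit in the last digit. The points $\theta_j$ are exact.*

**Numbers of sets.** The number of sets with label counts $(x,y,t)n/1000$ is at most $2^{h(x,y,t)n/1000}$, where
$$h(x,y,t)=290H(x/290)+210H(y/210)+500H(t/500).$$
The prescribed counts in cell $j$ lie on a line segment, along which $h$ equals
$$h_j(\theta)=h\Big(\sum_{i<j}(a_i,b_i,c_i)+\theta\,(a_j,b_j,c_j)\Big),\qquad0\le\theta\le1.$$
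At the point $(x,y,t)$ of this segment, the derivative is
$$h_j'=a_j\log\frac{290-x}{x}+b_j\log\frac{210-y}{y}+c_j\log\frac{500-t}{t}.$$
Each $h_j$ is concave, so it lies below its tangent at $\theta_j$. Table 2 then gives $h_j<388.2$ on $[0,1]$ for all seven cells.

In these units, the counts of an admissible set lie within $158/J$ of one of the segments in each coordinate. By uniform continuity, we can fix $J$ so that $h\le388.5$ at all such points. Each left or right labeling then has $O^*(2^{0.3885n})$ admissible sets.

For each $z$, the number of middle vertices is
$$\binom{n/2}{0.462n}\binom{n/2}{0.038n}\le2^{H(0.076)n}<2^{0.388n}.$$

**Evaluation.** Fix $z$. Process the left labelings one at a time, adding the candidate values to the totals $Y_{(z,S)}$. Then process them again with the same seeds, selecting the particles at the middle vertices by running partial sums. Next process the right labelings one at a time, adding the candidate values to the total at the last vertex. No particles are needed at that vertex.

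At any moment we store the vertices for one left or right labeling, the middle vertices for one $z$, and lists of size $2^{O(g)}$. The space is $O^*(2^{0.3885n})$. By (10), the time is $O^*(2^{(0.8683+0.3885)n+o(n)})$. ∎

### A.4 Proof of Theorem 4

Add fewer than $g=O(\sqrt n)$ dummy nodes so that $g$ divides the new number $n'$ of nodes. Dummy nodes are isolated, have weight one, and are ignored in the arguments of the $q_i$. This leaves $Z$ unchanged in the structure-modular case and multiplies it by the known factor $n'!/n!$ in the order-modular case. It changes the bounds by a factor $2^{o(n)}$. We may therefore assume that $g$ divides $n$.

Let $s_1,\dots,s_{14J}$ be the relative sizes of the subcells. Every order is balanced with the same probability
$$p_0=\binom{g}{gs_1,\dots,gs_{14J}}^{n/g}\Big/\binom{n}{ns_1,\dots,ns_{14J}}\ \ge\ g^{-O(n/g)}=2^{-o(n)}.$$
By Proposition 3, the weight $Z'$ of Proposition 2 has expectation $p_0Z$ over the random blocks. Hence
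$$E[Y/p_0]=Z,\qquad E[(Y/p_0)^2]\le3Z^2/p_0.$$

The estimator is a seeded procedure. It uses $n$ uniform numbers to shuffle the nodes into blocks, and two per layer for the draws. Vertices have names of polynomial length. Values in layer $t$ have denominators dividing $n^t$ and numerators of polynomial length.

Apply Proposition 1 with $R=3/p_0$. The factors $2^{o(n)}$ are absorbed by the gaps $1.2568<1.257$ and $0.3885<0.389$. Finally, $2^{1.257+0.389}=2^{1.646}<3.13$. ∎

### A.5 Proof of Proposition 6

Write $W_t=W-\{i_1,\dots,i_t\}$. Call a sequence *legal* if $i_t\in C_{t-1}$, $P_t\subseteq S_t$ and $\beta_{i_t}(P_t)>0$ at every step.

**(i)** We first show that the legal sequences of length $\ell$ are exactly the members of $\Omega(A,W)$, listed in reverse canonical order.

Consider a configuration listed in that order. We claim that every sink of the graph on $W_t$ belongs to $C_t$. This holds for $t=0$. A sink on $W_t$ either lies in $P_t$, or was already a sink on $W_{t-1}$ and so exceeds $i_t$. In both cases (3) and induction put it in $C_t$. Thus the sequence is legal.

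Conversely, in a legal sequence $i_t$ is a sink on $W_{t-1}$. Suppose that some $j<i_t$ is also a sink there. Then $j$ belongs to none of $P_t,P_{t+1},\dots$, so by (3) it belongs to none of $C_t,C_{t+1},\dots$. It could never be chosen, which is a contradiction.

Let $\hat w(x)$ be the value of the leaf $x$ if it appears in the tree, and zero otherwise. Put $\Pi_t=\prod_{j\le t}\alpha_{i_j}(S_j)$ along $x$. The leaf appears with probability $w(x)/\Pi_\ell$, so $E[\hat w(x)]=w(x)$.

Suppose that $x'$ shares exactly its first $t$ pairs with $x$. If both next choose the same node, they have different parent sets there and cannot both appear. Otherwise all their later draws are independent. In either case, and also for $x'=x$,
$$E[\hat w(x)\hat w(x')]\le w(x)\,\Pi_t\,w(x'|_{W_t}).$$
Since $\alpha_i(S)=Z(S,\{i\})$, repeated use of (1) gives $\Pi_tZ(A,W_t)\le Z(A,W)$. Therefore
$$E[Y^2\mathbf 1_{X=x}]=\sum_{x'}E[\hat w(x)\hat w(x')]\le(\ell+1)\,Z(A,W)\,w(x).$$

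**(ii)** Let $s=|S|$, and first consider any realization of the tree for the window $(\emptyset,S)$. A node at depth $t$ is determined by the ranks $r_1,\dots,r_t\ge1$ of its chosen nodes in their candidate sets. By (3),
$$|C_j|\le|C_{j-1}|-r_j+k.$$
Hence $r_1+\dots+r_t\le s+kt$, and there are at most $\binom{s+kt}{t}$ nodes at depth $t$.

A sequence is legal for $(S-W,W)$ exactly when it is legal for $(\emptyset,S)$ and its chosen nodes lie in $W$. This is because its candidate sets for the former window are those for the latter, intersected with $W$. Its probability of appearing, $\prod_j\beta_{i_j}(P_j)/\alpha_{i_j}(S_j)$, is the same in both trees.

A fixed $t$-set lies in $W$ with probability $\binom\ell t/\binom st$. The expected number of tree nodes is thus at most
$$\sum_{t=0}^{\ell}\binom\ell t\frac{\binom{s+kt}t}{\binom st}=\sum_{t=0}^{\ell}\binom\ell t\prod_{j=0}^{t-1}\Big(1+\frac{kt}{s-j}\Big)\le\sum_{t=0}^\ell\binom\ell t\Big(1+\frac{k\ell}{|A|}\Big)^t=\Big(2+\frac{k\ell}{|A|}\Big)^\ell.\qquad∎$$

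### A.6 Proof of Theorem 7

**Moments.** We show by induction that every call returns a $2$-draw. A merge satisfies
$$E[Y\mathbf 1_{X=x}]=\sum_jE[Y_j\mathbf 1_{X_j=x}],\qquad E[Y^2\mathbf 1_{X=x}]=\sum_{j,j'}E[Y_{j'}Y_j\mathbf 1_{X_j=x}]. \tag{11}$$
Consequently, merging $r$ independent $R$-draws and dividing the value by $r$ gives a $(1+(R-1)/r)$-draw. With Proposition 6(i), this settles Step 1.

In Step 2, a configuration $x$ can be kept for exactly one set $W'$. For that set, its first moment is $w(x)$. By independence and (1), its second moment is at most
$$4\,Z(A,W')\,Z(A\cup W',W-W')\,w(x)\le4\,Z(A,W)\,w(x).$$
By pairwise independence, the terms of (11) with $j'\ne j$ add at most $Z(A,W)w(x)$. Thus Step 2 gives a $5$-draw, and Step 3 gives a $2$-draw.

**Sizes of the windows.** Write $a=|A|$. At a split we have $\ell>4K$, which implies $\mu\ell\le m\le\ell/2$. The recursion therefore has depth $O(\log n)$.

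Every window in the recursion satisfies $a\le2k\ell$. This is clear at the root. A window that is split has $a<3k\ell/4$. Its left child then has $a\le2km$, since $\mu>3/8$. Its right child has
$$a+m<3k\ell/4+\ell/2\le k\ell\le2k(\ell-m),$$
where we used $k\ge2$.

**Time.** Let $T(a,\ell)$ be the expected cost of a call, averaged over all windows with $|A|=a$ and $|W|=\ell$. Define
$$\gamma=\frac1{K\mu}=\frac1K+\frac1{K-1}\le\frac2{6k+5},\qquad \Psi(a,\ell)=2\ell-\gamma(a+\mu\ell).$$
We claim that $T(a,\ell)=O^*(2^{\Psi(a,\ell)})$ throughout the recursion.

If $\ell\le4K$, the cost is polynomial, and $\Psi\ge0$ because $a\le2k\ell$.

At any other application of Step 1, $y=k\ell/a$ lies in $[1/2,4/3]$. The function $y\log(4/(2+y))$ is concave, and its values at the two endpoints exceed $0.338$ and $0.350$. Hence
$$y\log\frac4{2+y}>\frac13>\frac{2(k+2/3)}{6k+5}\ge\gamma(k+\mu y).$$
Multiplying by $a/k$ gives $\ell\log(2+y)\le\Psi(a,\ell)$. The claim for Step 1 now follows from Proposition 6(ii).

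At a split, choosing the window and $W'$ uniformly makes each child uniform among the windows of its sizes. Allowing for the repetitions and for the two passes of each merge,
$$T(a,\ell)\le C\,2^\ell\big(T(a,m)+T(a+m,\ell-m)+O^*(1)\big)$$
for an absolute constant $C$. The identity $\gamma\mu(1-\mu)=1-2\mu$ gives
$$\ell+\Psi(a,\mu\ell)=\ell+\Psi\big(a+\mu\ell,(1-\mu)\ell\big)=\Psi(a,\ell).$$
Rounding $\mu\ell$ changes these exponents by at most $2$. Each level thus loses a constant factor, and the $O(\log n)$ levels lose a polynomial factor. This proves the claim. At the root, $\Psi(0,n)=(2-1/K)n$.

**Space and seeds.** Each active call stores polynomially many bits. The seed dimension grows by a constant factor per level, so it stays polynomial. The denominators of the values come only from the divisions in Steps 1 and 3. They depend only on the window sizes and have polynomial length.

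The value at the root is therefore the output of a seeded procedure. Summing (2) over $x$ gives $E[Y]=Z$ and $E[Y^2]\le2Z^2$. Proposition 1 completes the proof. ∎

### A.7 Proof of Corollary 8

By Theorems 4 and 7, the sampled values of $f$ are independent Bernoulli variables whose mean is the exact posterior of $f$. Their average is unbiased. By Hoeffding's inequality, its error is at least $\epsilon$ with probability at most $2e^{-2N\epsilon^2}\le\delta$. ∎
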